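# Sufficient Dimensionality Reduction from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient Dimensionality Reduction, introduced by Globerson and Tishby, selects features of one variable whose conditional means are most informative about another. Its main theorem says that this Max-Min information problem is equivalent to fitting a low rank exponential model in KL divergence. We give a short, self-contained proof, in which one elementary inequality is applied to a minimizing sequence. The proof uses no Lagrange multipliers, derivatives or duality theorem. It holds for every contingency table, including the boundary cases set aside in the original work. The same inequality shows that the alternating projection algorithm approaches stationarity at an explicit rate. Two small tables show that the statements cannot be strengthened in the obvious ways: an optimal feature need not exist, and the limit of the algorithm need not be a local minimum, even under random initialization.

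**Keywords:** Mutual Information, Maximum Entropy, Exponential Families, Association Models, Alternating Projections.

## 1. Introduction

A large table of co-occurrences is often summarized by a few averages, and one must then decide which functions to average. Globerson and Tishby (2003) proposed to score a set of functions by the least mutual information compatible with their averages, and to choose the set with the highest score. They called this principle *Sufficient Dimensionality Reduction* (SDR).

Their main result is that this model-free principle has the same solutions as maximum likelihood in the association model of Goodman (1985). Their proof has two stages. They first quote the exponential form of the maximum entropy distribution for fixed features, leaving aside the case in which it lies on the boundary of the exponential family. They then differentiate the likelihood in all its parameters to remove a constraint.

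The difficulty lies in the first stage, where one must produce a distribution that has the right averages and is also a limit of exponential forms. The shortest complete treatment we know is that of Della Pietra et al. (1997), which studies the closure of the family through four lemmas. The recent elementary accounts of Strimmer (2026) and Dymetman (2026) assume that a matching member of the family is given, or prove that one exists for interior averages.

Here we use a fact familiar from boosting (Collins et al., 2002): a model that gets an average wrong by $\epsilon$ can be improved by order $\epsilon^2$. Nearly optimal models therefore have nearly correct averages, and a single passage to the limit replaces both stages.

Section 2 fixes the notation, and Section 3 contains the whole proof of the main theorem. The later sections are not needed for it. Section 4 applies the same inequality to the projection algorithm, Section 5 gives the two examples, and Section 6 treats continuous variables and compares the proof with earlier ones.

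## 2. Problem Formulation

Suppose that $x$ is a word, $y$ is a document, and we are told the word frequencies, the document sizes and the mean word length in each document. Many joint distributions fit this report. The dependence that the report establishes is that of the least dependent among them.

Formally, let $p(x,y)$ be a distribution on a finite set $X\times Y$. Empty rows and columns are deleted, but other zeros are allowed. We write $\langle h\rangle_r$ for the mean of $h$ under $r$, $I[r]$ for mutual information, and $D[r|q]=\sum r\log(r/q)$ for the KL divergence. We use two basic properties of $D[r|q]$. It is nonnegative and vanishes only when $r=q$. For fixed $r$ it is a continuous function of $q$ with values in $[0,\infty]$.

Given features $\phi:X\to\mathbb R^d$, let $\mathcal P(\phi)$ be the set of distributions $r$ that have the same two marginals as $p$ and satisfy $\langle\phi\rangle_{r(x|y)}=\langle\phi\rangle_{p(x|y)}$ for all $y$. The information in the measurement of $\phi$ is

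$$I_M(\phi)=\min_{r\in\mathcal P(\phi)}I[r], \tag{1}$$

and $\phi$ is *most informative* if it maximizes $I_M$. This is the Max-Min problem.

The second problem is to minimize $D[p|q]$ over the class $P_\Theta$ of distributions

$$q_\Theta(x,y)=\frac1Z\exp\big(\phi(x)\cdot\psi(y)+A(x)+B(y)\big),\qquad \Theta=(\phi,\psi,A,B). \tag{2}$$

For fixed $\phi$, the exponents in Equation 2 form a linear space $V_\phi$ that contains the constants. The constraints in Equation 1 say exactly that

$$r\in\mathcal P(\phi)\iff \langle h\rangle_r=\langle h\rangle_p\ \text{ for all }h\in V_\phi . \tag{3}$$

Let $E_\phi$ be the set of positive distributions $q$ with $\log q\in V_\phi$. Then $P_\Theta=\bigcup_\phi E_\phi$, and we put

$$D_\phi=\inf_{q\in E_\phi}D[p|q],\qquad D^*=\inf_{q\in P_\Theta}D[p|q]=\inf_\phi D_\phi .$$

## 3. The Equivalence of the Two Problems

We begin with the inequality, a crude form of the exponential moment bound of Hoeffding (1963).

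**Proposition 1** *Let $p$ and $q$ be distributions with $q>0$, and let $|h|\le1$. Put $s=\frac12(\langle h\rangle_p-\langle h\rangle_q)$ and $q'=qe^{sh}/\langle e^{sh}\rangle_q$. Then $D[p|q']\le D[p|q]-s^2$.*

**Proof:** Since $|sh|\le1$, we have $e^{sh}\le1+sh+s^2$. Together with $\log z\le z-1$, this gives

$$D[p|q']-D[p|q]=\log\langle e^{sh}\rangle_q-s\langle h\rangle_p\le s\langle h\rangle_q+s^2-s\langle h\rangle_p=-s^2 .\qquad\blacksquare$$

**Proposition 2 (Main theorem)** *For every $p$ and $d$:*

*(a) The minimum in Equation 1 is attained at a unique distribution $r_\phi$. It is a limit of members of $E_\phi$, and*

$$I_M(\phi)=I[p]-D_\phi=I[p]-D[p|r_\phi].$$

*(b) $\sup_\phi I_M(\phi)=I[p]-D^*$, and $\phi$ is most informative if and only if $D_\phi=D^*$.*

*(c) A distribution $q\in E_\phi$ minimizes $D[p|\cdot]$ over $P_\Theta$ if and only if $\phi$ is most informative and $q=r_\phi$.*

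**Proof:** Choose $q_n\in E_\phi$ with $D[p|q_n]\to D_\phi$. After passing to a subsequence, $q_n$ converges to a distribution, which we call $r_\phi$. If $h\in V_\phi$ and $|h|\le1$, the distribution $q_n'$ of Proposition 1 is again in $E_\phi$, so

$$\big(\langle h\rangle_p-\langle h\rangle_{q_n}\big)^2\le4\big(D[p|q_n]-D_\phi\big)\longrightarrow0 . \tag{4}$$

By Equation 3, $r_\phi\in\mathcal P(\phi)$.

For $q\in E_\phi$, the function $\log\frac{q(x,y)}{p(x)p(y)}$ lies in $V_\phi$. Its mean under any $r\in\mathcal P(\phi)$ therefore equals its mean under $p$, that is,

$$I[r]-D[r|q]=I[p]-D[p|q]. \tag{5}$$

Taking $q=q_n$ and letting $n\to\infty$, we obtain

$$I[r]=I[p]-D_\phi+D[r|r_\phi]\qquad\text{for all }r\in\mathcal P(\phi).$$

So $r_\phi$ is the unique minimizer, the minimum is $I[p]-D_\phi$, and the choice $r=p$ gives $D[p|r_\phi]=D_\phi$. This proves (a), and taking the supremum over $\phi$ gives (b).

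If $q\in E_\phi$ and $D[p|q]=D^*$, then $D_\phi=D^*$, and the constant sequence $q_n=q$ shows that $q=r_\phi$. Conversely, if $\phi$ is most informative then $D[p|r_\phi]=D_\phi=D^*$. This proves (c). $\blacksquare$

Part (a) contains Equations 3 and 5 of Globerson and Tishby (2003), and parts (b) and (c) are the equivalence of their Equations 2 and 8. Part (c) also gives their Proposition 1. When minimizers over $P_\Theta$ exist, they all have the form $r_\phi$, so restricting the search to such distributions changes nothing. Finally, $P_\Theta$ is symmetric in the two variables, so the functions $\psi$ of a minimizer are most informative about $X$.

The theorem does not assume that optima exist. For positive tables they do. To see this, fix a cell $(x_0,y_0)$ and define, for $q>0$, the matrix of log odds ratios

$$M_q(x,y)=\log\frac{q(x,y)\,q(x_0,y_0)}{q(x,y_0)\,q(x_0,y)} .$$

For $q=q_\Theta$ we have

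$$M_q(x,y)=(\phi(x)-\phi(x_0))\cdot(\psi(y)-\psi(y_0)). \tag{6}$$

Since $\log q-M_q$ always has the form $A(x)+B(y)$, a positive $q$ lies in $P_\Theta$ exactly when $M_q$ has rank at most $d$.

**Proposition 3** *If $p>0$, then $r_\phi\in E_\phi$ for every $\phi$, and both problems have solutions.*

**Proof:** A limit of a minimizing sequence has finite divergence from $p$, so it is positive. Both conditions $\log q\in V_\phi$ and $\operatorname{rank}M_q\le d$ pass to positive limits. Hence $r_\phi\in E_\phi$ and $D^*$ is attained, and Proposition 2(c) supplies a most informative $\phi$. $\blacksquare$

## 4. The Iterative Projection Algorithm

The algorithm of Globerson and Tishby (2003) alternates $I$-projections of the rows and of the columns. Figure 1 restates it with the projections written in exponential form.

> **Input:** A table $p$ and initial parameters $\Theta_0$, with $q_0=q_{\Theta_0}$.
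>
> **Row step ($t$ even):** Set $q_{t+1}=q_t\,e^{\lambda(x)\cdot\psi_t(y)+a(x)}$, with $\lambda,a$ chosen so that $q_{t+1}$ and $p$ agree on the $x$-marginal and on the mean of $\psi_t$ given each $x$. Add $\lambda$ to $\phi$ and $a$ to $A$.
>
> **Column step ($t$ odd):** Do the same with $x,\phi,A$ and $y,\psi,B$ interchanged.

*Figure 1: The alternating projections.*

Let $R_t$ be the space of functions $\lambda(x)\cdot\psi_t(y)+a(x)$, let $C_t$ be the corresponding space for columns, and let $W_t$ be the one used at step $t$. Each step is described by

$$\log(q_{t+1}/q_t)\in W_t,\qquad \langle h\rangle_{q_{t+1}}=\langle h\rangle_p\ \text{ for all }h\in W_t. \tag{7}$$

If $p>0$, such a step always exists. Indeed, the argument for Equation 4, applied to the family $\{q:\log(q/q_t)\in W_t\}$, gives a limit with the required means. As in Proposition 3, this limit is positive and belongs to the family. If $p$ has zeros, finite multipliers may fail to exist. The results below apply to every run that is defined.

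Put $F(\Theta)=D[p|q_\Theta]$. Each partial derivative of $F$ equals $\langle h\rangle_{q_\Theta}-\langle h\rangle_p$, where $h$ is one of

$$\mathbf 1_{x=x'}\,\psi_i(y),\qquad \mathbf 1_{x=x'},\qquad \phi_i(x)\,\mathbf 1_{y=y'},\qquad \mathbf 1_{y=y'} . \tag{8}$$

We call $q$ *stationary* if $q=q_\Theta$ for some $\Theta$ with $\nabla F(\Theta)=0$. We write $D_t=D[p|q_t]$ and measure the failure of stationarity by

$$\delta_t=\max\big\{|\langle h\rangle_p-\langle h\rangle_{q_t}| : h\in R_t\cup C_t,\ |h|\le1\big\}.$$

**Proposition 4** *The sequence $D_t$ is nonincreasing, and $\delta_t^2\le4(D_t-D_{t+1})$ for $t\ge1$. Hence $\delta_t\to0$ and $\min_{1\le t\le T}\delta_t\le2\sqrt{D_0/T}$.*

**Proof:** If $\log(q/q_t)\in W_t$, then $\log(q_{t+1}/q)\in W_t$, and Equation 7 gives

$$D[p|q]-D_{t+1}=\langle\log(q_{t+1}/q)\rangle_p=D[q_{t+1}|q]\ge0 . \tag{9}$$

So $q_{t+1}$ is at least as good as $q_t$, and as every $q_t'$ that Proposition 1 produces from an $h\in W_t$. This gives the required bound on $W_t$. The other of the two spaces is $W_{t-1}$, on which $q_t$ already has the correct means. Summing over $t$ gives the last two claims. $\blacksquare$

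In particular, if $q_{t+2}=q_t$ with $t\ge1$, then $\delta_t=0$ and so $\nabla F(\Theta_t)=0$. To pass to a limit we choose new parameters, since those of the algorithm need not stay bounded.

**Proposition 5** *Every positive cluster point $q^*$ of the sequence $q_t$ is stationary. If $p>0$, every cluster point is positive.*

**Proof:** Let $K$ be a compact neighborhood of $q^*$ consisting of positive distributions. For $q_t\in K$, take a singular value decomposition $M_{q_t}=\sum_i\sigma_iu_iv_i^\top$ and put

$$\phi'_i=\sqrt{\sigma_i}\,u_i,\qquad\psi'_i=\sqrt{\sigma_i}\,v_i,\qquad A'=\log q_t(\cdot,y_0),\qquad B'=\log q_t(x_0,\cdot),$$

adding zero features if the rank is below $d$. These parameters $\Theta'_t$ represent $q_t$ and are uniformly bounded. By Equation 6, each $\phi'_i$ is a linear combination of $1$ and the components of $\phi_t$, and likewise for $\psi'_i$. The functions in Equation 8, formed from $\Theta'_t$, are therefore bounded members of $R_t\cup C_t$. For a constant $c$ we get

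$$\|\nabla F(\Theta'_t)\|\le c\,\delta_t\qquad\text{whenever }q_t\in K. \tag{10}$$

Along a subsequence, $q_t\to q^*$ and $\Theta_t'\to\Theta^*$. Then $q^*=q_{\Theta^*}$ and $\nabla F(\Theta^*)=0$. The last claim holds because every cluster point has divergence at most $D_0$ from $p$. $\blacksquare$

### 4.1 Convergence of the Whole Sequence

The original argument shows that successive differences tend to zero, and takes the existence of a limit for granted. We fill this gap by the method of Absil et al. (2005). It needs the gradient inequality of Łojasiewicz (1965): *if $F$ is real analytic near $z$, there are $\theta\in(0,1)$ and $c>0$ such that $|F-F(z)|^\theta\le c\|\nabla F\|$ in a neighborhood of $z$.*

**Proposition 6** *If the run has a positive cluster point $q^*$, then $q_t\to q^*$. In particular, for $p>0$ every run converges to a stationary point.*

**Proof:** Put $e_t=D_t-\lim_n D_n$ and $\Delta_t=e_t-e_{t+1}$. The cluster points of the parameters $\Theta_t'$ form a compact set on which $F=\lim_nD_n$. Cover it by finitely many Łojasiewicz neighborhoods and take the largest $\theta$ and $c$. By Equation 10 and Proposition 4, $e_t^\theta\le c_1\sqrt{\Delta_t}$ for all large $t$ with $q_t\in K$.

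Equation 9 gives $D[q_{t+1}|q_t]=\Delta_t$. Proposition 1, applied to the pair $q_{t+1},q_t$ with $h=\operatorname{sign}(q_{t+1}-q_t)$, gives the first inequality in

$$\|q_{t+1}-q_t\|_1\le2\sqrt{\Delta_t}\le2c_1\Delta_t\,e_t^{-\theta}\le c_2\big(e_t^{1-\theta}-e_{t+1}^{1-\theta}\big).$$

The last holds by concavity, with $c_2=2c_1/(1-\theta)$. If $\Delta_t=0$, both outer terms vanish.

Choose a late time $T$ at which the ball of radius $c_2e_T^{1-\theta}$ about $q_T$ lies in $K$. The bound telescopes, so by induction the run stays in this ball and has finite length. It therefore converges, and its limit is $q^*$. $\blacksquare$

The hypothesis is also necessary for convergence to a point of $P_\Theta$, since all such points are positive.

### 4.2 Partial Projections

Suppose that step $t$ stays in the family $\{q:\log(q/q_t)\in W_t\}$ and is only required to achieve a fixed fraction $\gamma>0$ of the available decrease $\Gamma_t=D_t-\inf_q D[p|q]$. Then $\sum_t\Gamma_t\le D_0/\gamma$. For $h\in W_t$ with $|h|\le1$, Proposition 1 bounds the error in the mean of $h$ by $2\sqrt{\Gamma_t}$, both before and after the step. Hence $\delta_t^2\le4\max(\Gamma_{t-1},\Gamma_t)\to0$, and Proposition 5 holds with the same proof.

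## 5. Illustrative Problems

In both examples, $X=Y=\{1,2,3\}$, $d=1$ and $x_0=y_0=1$.

### 5.1 A Table with No Most Informative Feature

The supremum in Proposition 2(b) need not be attained. Let

$$p\propto\begin{pmatrix}1&1&2\\1&1&1\\1&2&0\end{pmatrix},\qquad q_n\propto\begin{pmatrix}1&1&2\\1&e^{(\log2)^2/n}&1\\1&2&2e^{-n}\end{pmatrix}.$$

Each $M_{q_n}$ has rank one and $q_n\to p$, so $D^*=0$. A most informative $\phi$ would thus make $p$ a limit of distributions $q\in E_\phi$. The second column of $M_q$ is a multiple of $\phi-\phi(1)$ and tends to $(0,0,\log2)$, which forces $\phi(2)=\phi(1)$. But then $M_q(2,3)=0$ throughout $E_\phi$, whereas it must tend to $-\log2$.

### 5.2 An Attracting Saddle Point

Globerson and Tishby (2003) describe the limit of the algorithm as a local minimum. This part of their statement is false in general, which is why Proposition 6 asserts only stationarity. Let

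$$p\propto\begin{pmatrix}9e^{3/2}&6&12\\6&8&4\\12&4&20\end{pmatrix},\qquad q^*\propto\begin{pmatrix}9e^{3/2}&6&12\\6&4&8\\12&8&16\end{pmatrix}.$$

**Proposition 7** *The distribution $q^*$ is not a local minimum of $D[p|\cdot]$ on $P_\Theta$, yet the algorithm converges to it from a nonempty open set of initial parameters.*

**Proof:** Put $m=(3,2,4)/9$, $f=(2,-1,-1)$ and $w=(0,2,-1)$. Under $m$, the functions $1,f,w$ are orthogonal, and

$$\langle f^2\rangle=\langle f^3\rangle=2,\qquad\langle w^2\rangle=\langle w^3\rangle=\tfrac43,\qquad\langle f^2w\rangle=0 .$$

Write $f\otimes w$ for $f(x)w(y)$. Off the cell $(1,1)$, we have $q^*=\kappa\,m\otimes m$ for a constant $\kappa>0$. Also $p-q^*=\frac\kappa4(mw)\otimes(mw)$, and $\log q^*$ equals $\frac16f\otimes f$ up to terms $A(x)+B(y)$. By the rank condition, $P_\Theta$ is parametrized near $q^*$ by $q\propto q^*e^g$, where

$$g=z+\frac16\Big(s\,f\otimes f+u\,w\otimes f+v\,f\otimes w+\frac{uv}{1+s}\,w\otimes w\Big)$$

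and $z$ lies in the span of $f\otimes1,\ w\otimes1,\ 1\otimes f,\ 1\otimes w$. In these coordinates,

$$G\equiv D[p|q]-D[p|q^*]=\log\langle e^g\rangle_{q^*}-\langle g\rangle_{q^*}-\frac{2\kappa}{27}\,\frac{uv}{1+s}.$$

Any product containing a factor $w$ vanishes at $(1,1)$, so its mean under $q^*$ is $\kappa$ times its mean under $m\otimes m$. Expanding in cumulants, we find that $G$ has no linear part and has quadratic part

$$\|\xi\|^2\equiv\tfrac12\operatorname{Var}_{q^*}\!\big(z+\tfrac s6f\otimes f\big)+\tfrac{\kappa}{27}(u-v)^2,\qquad \xi=(z,s,u-v).$$

This form is positive definite in $\xi$. On the line $\xi=0$, the variance of $g$ has no cubic term, and the third cumulant gives $G=\kappa v^3/243+O(v^4)$. So $q^*$ is stationary but is not a local minimum.

Near $q^*$, the matrix $M_q$ has rank one, so the row and column spaces of the algorithm depend only on $q$, and do so smoothly. By the implicit function theorem, each step is a smooth map fixing $q^*$. Its linearization minimizes $\|\xi\|^2$ over the directions allowed in that step.

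To first order, the row step keeps $v$ and sets $u=v$, after which the column step also keeps $v$. On $\xi$, the two steps act as orthogonal projections whose kernels together span the space, so their product $L$ has norm $\rho<1$. A pair of steps is thus a map

$$(v,\xi)\mapsto(v',\xi')=(v,L\xi)+O(v^2+\|\xi\|^2).$$

Let $C$ be the constant in this error term, and choose $k$ with $\rho k+2C<k$. Consider the open set

$$\Omega=\{0<v<\eta,\ \|\xi\|<kv^2\}.$$

For small $\eta$, a point of $\Omega$ has $|v'-v|\le2Cv^2$ and $\|\xi'\|\le(\rho k+2C)v^2$. Hence $0<v'<2\eta$ and $\|\xi'\|<kv'^2$. Moreover, where $\|\xi\|\le kv^2$,

$$G=\frac{\kappa v^3}{243}+O(v^4),\qquad \frac{\partial G}{\partial v}=\frac{\kappa v^2}{81}+O(v^3),$$

the derivative being taken at fixed $\xi$. Since $G$ never increases, the even iterates of a run started in $\Omega$ with $v$ small enough never reach $v\ge\eta$. They therefore stay in $\Omega$.

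By Proposition 6, the run converges to a stationary point in the closure of $\Omega$. At a rank one point the row and column directions span the tangent space of $P_\Theta$, so $\partial G/\partial v=0$ there. This forces $v=0$, and hence the limit is $q^*$. The admissible starting points form a nonempty open subset of $P_\Theta$, and its preimage under $\Theta\mapsto q_\Theta$ is open. $\blacksquare$

A random initialization with an everywhere positive density thus leads to this saddle with positive probability.

## 6. Discussion

### 6.1 Continuous Variables

The original paper works with tables but mentions compact domains in passing. The argument of Section 3 extends to arbitrary measurable spaces, provided $I[p]<\infty$ and $\phi,\psi,A,B$ are bounded and measurable. Take densities with respect to the product $\mu$ of the marginals, which for tables leaves $E_\phi$ unchanged. Proposition 1 and Equation 5 hold as before, and only the limit needs a new argument.

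For $g\in V_\phi$, let $q_g\propto e^g$ and

$$J(g)=\langle g\rangle_p-\log\langle e^g\rangle_\mu=I[p]-D[p|q_g],\qquad J^*=\sup_g J(g)=I[p]-D_\phi .$$

Equation 5 gives $I[r]\ge J^*$ on $\mathcal P(\phi)$. Choose $g_n$ with $J(g_n)\to J^*$, replace each by its best multiple $sg_n$ with $0\le s\le1$, and write $q_n=q_{g_n}$. The derivative of $J(sg_n)$ at $s=1$ is now nonnegative. This says that $\langle g_n\rangle_{q_n}\le\langle g_n\rangle_p$, so $D[q_n|\mu]\le J^*$.

Next we use geometric means, as in Csiszár and Matúš (2003):

$$J^*\ge J\Big(\frac{g_n+g_l}2\Big)=\frac{J(g_n)+J(g_l)}2-\log\int\sqrt{q_nq_l}\,d\mu .$$

Thus $\sqrt{q_n}$ is Cauchy in $L^2(\mu)$, and $q_n$ has a limit $r_\phi$ in $L^1(\mu)$. Equation 4 puts $r_\phi$ in $\mathcal P(\phi)$, and Fatou's lemma gives $I[r_\phi]\le J^*$. Hence $I_M(\phi)=I[p]-D_\phi$.

By Equation 5, every minimizer $r$ has $D[r|q_n]\to0$, so it equals $r_\phi$. The same equation shows that any $q\in E_\phi$ attaining $D_\phi$ equals $r_\phi$. All of Proposition 2 follows, except that on infinite spaces we claim $D[p|r_\phi]=D_\phi$ only when $r_\phi\in E_\phi$. That is the case considered in the original paper, and there it follows from Equation 5 with $r=q=r_\phi$.

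### 6.2 Relations to Other Proofs

Proposition 2(a) is an instance of the classical duality between maximum entropy and maximum likelihood (Csiszár, 1975). The closest proof is that of Della Pietra et al. (1997), in Lemmas 4.3–4.6 and Proposition 4.2 of their preprint. The plan of minimizing $D[p|q]$ and perturbing by an exponential factor is theirs.

To carry out that plan, they minimize over the closure of the family, extend the perturbations to the closure, and differentiate at the minimizer. They then extend a four-point identity to the boundary and deduce a Pythagorean theorem there. Globerson and Tishby (2003) add a second differentiation, in all of $\Theta$. Section 3 is a streamlining of this route. Because Proposition 1 is quantitative, it applies to approximate minimizers inside the family, and none of those steps is needed. For the same reason it carries over to infinite spaces and to inexact projections.

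Equation 5 is the usual cross-entropy computation (Cover and Thomas, 1991), on which Strimmer (2026) and Dymetman (2026) also build. Equation 9 is the elementary case of the Pythagorean identity of Csiszár (1975), which the original convergence proof uses as well.

Bounding an exact alternating step by a simple trial step is a known technique; see Olikier et al. (2023) for low rank matrices. Uschmajew (2015) applied the Łojasiewicz inequality to alternating least squares. The region $\Omega$ of Section 5.2 is the customary trapping region for a fixed point with one neutral direction.

## 7. Conclusions and Further Research

The equivalence behind SDR follows from one inequality, one identity and one limit, for every contingency table. The same inequality controls the projection algorithm, whose limit is stationary but need not be a local minimum.

Two questions are not settled here. For tables with zeros, a run may have all its cluster points on the boundary. Proposition 4 still applies, but we do not know whether the distributions must converge. It is also natural to ask whether, for almost every positive table, almost every run ends at a local minimum.
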